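# The Threshold for Absolute Convergence of the Loop Series for Independent Sets in Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the loop series of Chertkov and Chernyak, which expresses the error of the Bethe approximation to the number of independent sets. Chandrasekaran, Chertkov, Gamarnik, Shah and Shin bounded this error by summing the absolute values of the terms. For 3-regular graphs, their bound assumes the Shortest Cycle Cover Conjecture and charges about $0.48^{\ell}$ to a cycle of length $\ell$. We determine how far bounds of this kind extend on $d$-regular graphs, for every $d\ge3$ and every activity $\lambda$, at the symmetric fixed point of Belief Propagation.

As the first result, we show that the exponential growth rate of the connected terms tends to $\sum_{j=1}^{d-1}R^{2j/d}$ as the girth grows, where $R=\lambda(1-R)^d$. This rate crosses 1 at an explicit activity $\lambda_d\sim2^{-d/2}$. Above $\lambda_d$, the absolute series is exponentially large on every $d$-regular graph. Below $\lambda_d$, its logarithm is within a constant factor of the sum of $R^{|C|}$ over simple cycles $C$, again on every $d$-regular graph.

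For counting ($\lambda=1$), summing absolute values therefore succeeds in degrees 3 and 4 and loses control in every degree from 5 on. In degree 3 no conjecture is needed, and the optimal base is $0.3176\ldots$

# 1 Introduction

We consider the number $Z$ of independent sets of a graph, and more generally the hard-core partition function at activity $\lambda$. A fixed point of Belief Propagation (BP) gives an estimate $Z_B$ of $Z$, the Bethe approximation. Chertkov and Chernyak [8] showed that $Z/Z_B=\sum_F w(F)$, where $F$ runs over the subgraphs with no vertex of degree one. The terms have both signs, and the most direct way to use the formula is to bound

$$A=\sum_F|w(F)|.$$

Our interest is in when $A$ is small, and in exactly how small it is.

## 1.1 Prior Work

Chandrasekaran, Chertkov, Gamarnik, Shah and Shin [6] bound $A$ at $\lambda=1$ by covering each $F$ with *apples*. An apple is a cycle with an optional path attached. Write $R_v$ for the BP odds that vertex $v$ is occupied. For maximum degree $d$ they prove

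$$\ln A\le\sum_{\text{apples }C}\ \prod_{uv\in C}(R_uR_v)^{\theta/2},\qquad \theta=\frac1{2d}.\tag{1}$$

This gives $A\to1$ when the girth exceeds a sufficiently large multiple of $d\log n$. By the Moore bound, their girth condition excludes all graphs of minimum degree at least 3. For 3-regular graphs they assume the Shortest Cycle Cover Conjecture (SCCC) of Alon and Tarsi [1] and obtain

$$\ln A\le\sum_{\text{apples }C}\alpha^{|C|},\qquad\alpha\approx0.48.\tag{2}$$

They deduce, under SCCC, that $\ln(Z/Z_B)$ is bounded in probability on random 3-regular graphs.

Later work gives sufficient conditions for loop expansions to converge. Macris and Vuffray [13] and Vuffray and Misiakiewicz [18] treat random codes. Midha and Zhang [15] and Midha et al. [14] treat tensor networks whose individual loop weights decay at a sufficiently fast rate. We know of no earlier exact criterion for independent sets.

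Much more is known about $Z$ itself. Weitz [20] approximates it up to the uniqueness threshold $\lambda_c(d)=(d-1)^{d-1}/(d-2)^d$. Bandyopadhyay and Gamarnik [2] show that $\ln(Z/Z_B)=o(n)$ at $\lambda=1$ on regular graphs of degree at most 5 and growing girth. On random regular graphs, moment methods [3] and zero-freeness [7] reach beyond $\lambda_c(d)$. These results do not bound $A$.

## 1.2 Our Results

On a $d$-regular graph the symmetric fixed point has $R_v=R$, where $R=\lambda(1-R)^d$. Our results are governed by

$$\kappa_d(R)=R^{2/d}+R^{4/d}+\dots+R^{2(d-1)/d}.$$

Let $\lambda_d$ be the activity at which $\kappa_d(R)=1$.

| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\kappa_d(R)$ at $\lambda=1$ | 0.682 | 0.945 | 1.185 | 1.410 |
| $\lambda_d$ | 3.575 | 1.201 | 0.569 | 0.307 |
| $\lambda_c(d)$ | 4 | 1.688 | 1.053 | 0.763 |

We begin with a lower bound. If $\lambda>\lambda_d$, then $A$ is exponentially large on *every* $d$-regular graph (Theorem 2). For instance, every 5-regular graph has $A\ge1.12^n$ at $\lambda=1$, although this case lies in the uniqueness regime. For large $d$ the gap is exponential, since $\lambda_d\sim2^{-d/2}$ while $\lambda_c(d)\sim e/d$. A related example shows that the exponent $\theta$ in (1) cannot exceed $(3+o(1))(\log_2d)/d$ (Proposition 3).

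Next we show that this obstruction is the only one. Along any sequence of $d$-regular graphs of growing girth, the growth rate of the connected terms tends to $\kappa_d(R)$ (Theorem 4). If $\lambda<\lambda_d$, there is a constant $K=K(d,\lambda)$ such that every $d$-regular graph satisfies

$$K^{-1}\sum_CR^{|C|}\le\ln A\le K\sum_CR^{|C|},\qquad\Big|\ln\frac Z{Z_B}\Big|\le K\sum_CR^{|C|},$$

where the sums are over simple cycles (Theorem 7). Up to the factor $K$, this removes SCCC from (2) and lowers the base to its optimal value $0.3176\ldots$ It also covers degree 4.

Theorem 7 applies to some irregular graphs as well. These include all graphs of maximum degree 3 at $\lambda=1$, and all graphs of maximum degree $d$ at activities below $(1-o_d(1))\lambda_d$. We do not settle irregular graphs of maximum degree 4 at $\lambda=1$, and we do not compute $K$.

The proofs view $A$ as the partition function of a ferromagnetic Ising model whose external field changes sign at $\lambda_d$. They use several known tools:

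- the moment form of the loop weights and its positivity [17, 19];
- a rotation of the edge weights, as in [5];
- the comparison of free and plus boundary conditions, as in [9];
- the standard induction for polymer models [10, 12].

The steps that give the sharp constants are Lemmas 6 and 9. The first turns a one-edge estimate into exponential decay without counting subgraphs. The second charges each connected loop to a single shortest cycle, and takes the place of cycle covers.

## 1.3 Organization

Section 2 introduces BP, the loop series and the threshold. Section 3 proves the lower bounds. Section 4 finds the growth rate for graphs with large girth. Section 5 compares the series with its simple cycles and treats random regular graphs. The appendices contain two calculations and the case $\lambda=\lambda_d$.

# 2 Background

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. Let $Z$ be the sum of $\lambda^{|U|}$ over its independent sets $U$. For $F\subseteq E$, write $d_F(v)$ for the degree of $v$ in $F$ and $V(F)$ for the set of vertices that $F$ touches. Throughout, $d\ge3$, and "cycle" means simple cycle.

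## 2.1 Belief Propagation and the Bethe Approximation

A BP fixed point is a family of messages $p_{u\to v}\in(0,1)$ with

$$\frac{p_{u\to v}}{1-p_{u\to v}}=\lambda\prod_{x\in\mathcal N(u)\setminus v}(1-p_{x\to u}).\tag{3}$$

Its odds and marginals are $R_v=\lambda\prod_{u\in\mathcal N(v)}(1-p_{u\to v})$ and $\tau_v=R_v/(1+R_v)$. If the maximum degree is at most $d$, then

$$\lambda(1+\lambda)^{-d}\le R_v\le\lambda.\tag{4}$$

The Bethe approximation is given by

$$\ln Z_B=\sum_v\Big[\tau_v\ln\frac{\lambda}{\tau_v}+(d_E(v)-1)(1-\tau_v)\ln(1-\tau_v)\Big]-\sum_{uv\in E}(1-\tau_u-\tau_v)\ln(1-\tau_u-\tau_v).$$

Statements about $d$-regular graphs refer to the symmetric fixed point. There all messages and all odds equal the root $R\in(0,1)$ of $R=\lambda(1-R)^d$. Every fixed point considered in this paper has $R_v\le1$ for all $v$.

## 2.2 The Loop Series and Its Absolute Value

For $0<R\le1$, let $\xi$ equal $1$ with probability $R/(1+R)$ and $-R$ otherwise. We call $R$ the *parameter* of $\xi$. The moments are

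$$m_k(R)=\mathbb E\,\xi^k=\frac{R+(-R)^k}{1+R}.$$

The loop series ([8, 17]; see also [6, Section 2.4]) is the identity

$$\frac Z{Z_B}=\sum_{F\subseteq E}w(F),\qquad w(F)=(-1)^{|F|}\prod_{v\in V(F)}m_{d_F(v)}(R_v).$$

We need the following facts, which are proved in Appendix A.

**Lemma 1.** *Let $0<R\le1$.*

*(i) We have $m_0=1$, $m_1=0$, $m_2=R$, and $R(1-R)\le m_k(R)\le R$ for $k\ge2$.*

*(ii) If $0<r\le1/2$ and $c=\max\{1,\sqrt{R/r}\}$, then $m_k(R)\le c^km_k(r)$ for all $k$.*

Thus only sets with no vertex of degree one contribute. We call the nonempty ones *loops*. A cycle $C$ has $|w(C)|=\prod_{v\in V(C)}R_v$. Put

$$A_s=\sum_{F\subseteq E}s^{|F|}|w(F)|,\qquad A=A_1,\qquad S=\sum_{\text{cycles }C}|w(C)|.$$

If the $\xi_v$ are independent with parameters $R_v$, expanding the products gives

$$\frac Z{Z_B}=\mathbb E\prod_{uv\in E}(1-\xi_u\xi_v),\qquad A_s=\mathbb E\prod_{uv\in E}(1+s\xi_u\xi_v).\tag{5}$$

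## 2.3 The Threshold

Let $0<R<1$ and $q=R^{2/d}$, so that $\kappa_d(R)=(q-q^d)/(1-q)$. The AM–GM inequality gives $\kappa_d(R)>(d-1)R$. For $s>0$ define

$$Q=\Big(\frac{1+s}{1+sR^2}\Big)^{d/2}>1.$$

Since $q(1+s)-(1+sq^d)=(1-q)(s\kappa_d(R)-1)$,

$$RQ-1\ \text{ has the same sign as }\ s\kappa_d(R)-1.\tag{6}$$

Let $q_d$ be the positive root of $q+\dots+q^{d-1}=1$, and set

$$R_d^*=q_d^{d/2},\qquad\lambda_d=R_d^*(1-R_d^*)^{-d}.$$

We have $q_d\le q_3=(\sqrt5-1)/2$, so $R_d^*<1/2$. Also $2q_d=1+q_d^d$, so $\lambda_d\sim R_d^*\sim2^{-d/2}$.

At $\lambda=1$ we have $q=(1-R)^2$, and hence $\kappa_d(R)=(1-2R)/(R(2-R))$. This is below 1 exactly when $R>2-\sqrt3$, that is, when $(\sqrt3-1)^d>2-\sqrt3$. It follows that $\lambda_d>1$ for $d=3,4$ and $\lambda_d<1$ for $d\ge5$.

# 3 Lower Bounds on the Loop Series

In this section we show that the series is exponentially large above the threshold, whatever the structure of the regular graph.

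**Theorem 2.** *For every $d$-regular graph, every $\lambda>0$ and every $0<s<1/R$,*

$$A_s\ge\Big(1+\frac{(RQ-1)(Q-1)}{(1+R)Q}\Big)^n.$$

*In particular, if $\lambda>\lambda_d$, then $A\ge e^{cn}$ for some $c=c(d,\lambda)>0$.*

For $d=5$ and $\lambda=s=1$, the base is $1.126\ldots$ All loops with $k$ edges have sign $(-1)^k$, so there is no cancellation within one size. Hence for $\lambda>\lambda_d$, some truncation $\sum_{|F|\le k}w(F)$ of the signed series is also exponentially large in modulus.

## 3.1 Proof of Theorem 2

We expand $A_s$ a second time, around a different point, and keep one term. This is an explicit case of the Bethe lower bound for ferromagnets [16, 17].

For an angle $\phi$, put

$$X_v=\cos\phi+\sqrt s\,\xi_v\sin\phi,\qquad Y_v=-\sin\phi+\sqrt s\,\xi_v\cos\phi.$$

Then $1+s\xi_u\xi_v=X_uX_v+Y_uY_v$. By (5) and regularity,

$$A_s=\sum_{F\subseteq E}\prod_{v\in V}M_{d_F(v)}(\phi),\qquad M_k(\phi)=\mathbb E\,X^{d-k}Y^k.\tag{7}$$

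The derivative of $M_0$ with respect to $\phi$ is $d\cdot M_1$.

Write the two values of $\sqrt s\,\xi$ as $\tan\phi_0<0<\tan\phi_1$, with $|\phi_i|<\pi/2$. Since $sR<1$, we have $\phi_1-\phi_0<\pi/2$. The corresponding values of $X$ and $Y$ are

$$\frac{\cos(\phi_i-\phi)}{\cos\phi_i}\qquad\text{and}\qquad\frac{\sin(\phi_i-\phi)}{\cos\phi_i}.$$

So $X>0$ for $\phi\in[\phi_0,\phi_1]$, and $M_1(\phi_0)>0>M_1(\phi_1)$. Therefore $M_0$ attains its maximum over this interval at an interior point $\phi^*$, where $M_1=0$.

Take $\phi=\phi^*$ and reweight the law of $\xi$ by $X^d/M_0$. Under the new law, $Y/X$ takes two values and has mean zero. It is therefore a real multiple $c\xi'$ of a variable $\xi'$ with some parameter $R'\le1$. This gives $M_k=M_0c^km_k(R')$, so the term of $F$ in (7) equals

$$M_0^n\,c^{2|F|}\prod_vm_{d_F(v)}(R')\ge0.$$

Keeping only $F=\emptyset$ gives $A_s\ge M_0(\phi^*)^n\ge M_0(\phi_0+\phi_1)^n$.

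At $\phi=\phi_0+\phi_1$, the variable $X^d$ equals $Q$ when $\xi=1$ and $1/Q$ when $\xi=-R$. So $M_0(\phi_0+\phi_1)=(RQ+Q^{-1})/(1+R)$, which is the stated base. The last assertion follows from (6). □

## 3.2 The Exponent in the Apple Bound

Pendant leaves lower the effective activity of a vertex. This lets us use the smallness of $\lambda_d$ at $\lambda=1$.

**Proposition 3.** *Let $\lambda=1$, $k\ge5$ and $\theta>\log_2(2k+4)/k$. There are graphs of maximum degree $3k+4$, with BP fixed points, for which the ratio of the left side of (1) to the right side, taken with exponent $\theta$, is arbitrarily large.*

*Proof.* Let $D=2k+4$. Take a $D$-regular *core* graph with $n$ vertices and girth $g$, and attach $k$ leaves to each vertex. Leaves send the message $1/2$. So there is a fixed point that agrees on the core with the symmetric fixed point at activity $2^{-k}$. Its odds on the core satisfy

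$$2^{-k}\ge R\ge2^{-k}(1-D2^{-k})\ge2^{-k-1}.$$

Loops avoid the leaves, so we may apply (5) to the core. The integrand is nonnegative, and the outcome $\xi\equiv1$ gives

$$A\ge\big(2^{D/2}R/(1+R)\big)^n\ge(4/3)^n.$$

An apple contains at most one leaf, and its core edges can be traced by a walk starting at the end of its path. So at most $(k+1)nD^j$ apples have $j$ core edges. The right side of (1) is therefore at most $(k+1)n\sum_{j\ge g}(D2^{-k\theta})^j$, which is $o(n)$ as $g\to\infty$. □

# 4 Growth Rate of the Series for Graphs With Large Girth

The weight of a loop is the product of the weights of its components, so the connected loops are the basic terms. Define their growth rate by

$$\Gamma(G)=\max_{k\ge1}\Big(\frac1n\sum_{F\text{ connected},\ |F|=k}|w(F)|\Big)^{1/k}.$$

**Theorem 4.** *Fix $d\ge3$ and $\lambda>0$. Along every sequence of $d$-regular graphs whose girth tends to infinity, $\Gamma(G)\to\kappa_d(R)$.*

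The theorem transfers to any binary pairwise model at a fixed point with the same beliefs at all vertices and edges. Let $R<1$ be the odds of the less likely state and $\beta$ the edge correlation coefficient. By [17], the absolute loop weights are ours multiplied by $(|\beta|/R)^{|F|}$. The limit is then $|\beta|\kappa_d(R)/R$.

## 4.1 Proof of Theorem 4

For use in Section 5, we allow edge weights and vertices of degree one. Fix $d$, $r\in(0,1)$, $h>0$ and a compact interval $I\subset(0,1/r)$. Put

$$a=\frac12\ln\frac1r,\qquad b(s)=\frac14\ln\frac{1+s}{1+sr^2}.$$

**Definition 1.** (*Admissible*) A graph $H$ with edge weights $s_e\in I$ is admissible if its maximum degree is at most $d$ and $\sum_{e\ni v}b(s_e)\le a-h$ for every vertex $v$.

Since $b>0$, subgraphs of admissible graphs are admissible. By (6), a constant weight $s<1/\kappa_d(r)$ is admissible on all graphs of maximum degree at most $d$, for some $h>0$.

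Let the $\xi_v$ be independent with parameter $r$. For $\eta\ge0$ define

$$\Phi(H)=\mathbb E\prod_{uv\in H}\big(1+s_{uv}(\xi_u+\eta)(\xi_v+\eta)\big),$$

$$W(F)=\prod_{e\in F}s_e\prod_{v:\,d_F(v)=1}\eta\prod_{v:\,d_F(v)\ge2}m_{d_F(v)}(r).$$

The constants in the next two lemmas depend on $d,r,h,I$ but not on $H$. The proofs are in Sections 4.2 and 4.3.

**Lemma 5.** *For every $\varepsilon>0$ there are $\eta>0$ and $g_0$ such that $\Phi(H)\le(1+\varepsilon)\Phi(H-e)$ for every admissible $H$ of girth at least $g_0$ and every edge $e$ of $H$.*

**Lemma 6.** *There are $t>1$, $0<\eta\le r(1-r)$ and $g_0$ such that, for every admissible $H$ of girth at least $g_0$ and every vertex $v$,*

$$\sum_{F\text{ connected},\ v\in V(F)}t^{2|F|}\,W(F)\le1.$$

Write $\kappa=\kappa_d(R)$. For the upper bound, apply Lemma 6 with $r=R$ and a constant weight $s<1/\kappa$. A loop has $W(F)=s^{|F|}|w(F)|$. Summing over $v$ shows that $\Gamma(G)\le1/s$ once the girth is large.

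For the lower bound, take $1/\kappa<s<1/R$. Theorem 2 and (6) give $\ln A_s\ge cn$ with $c>0$. Splitting loops into components gives

$$A_s\le\prod_{F\text{ connected loop}}\big(1+s^{|F|}|w(F)|\big).$$

If the girth is $g$, it follows that $c\le\sum_{k\ge g}(s\Gamma(G))^k$. Hence $\liminf s\Gamma(G)\ge1$. Letting $s\to1/\kappa$ in both bounds completes the proof. □

## 4.2 Proof of Lemma 5

**The Ising model.** Set $\sigma_v=+1$ when $\xi_v=-r$ and $\sigma_v=-1$ when $\xi_v=1$. The law of $\sigma_v$ is proportional to $e^{a\sigma_v}$, and

$$\xi_v=\frac{1+r}2(\tanh a-\sigma_v).\tag{8}$$

For small $\eta$, the factor of an edge $f=xy$ in $\Phi$ is a symmetric $2\times2$ matrix with positive entries. Its determinant is $s_f(1+r)^2>0$. So it is proportional to

$$\exp\big(J_f\sigma_x\sigma_y-b_f(\sigma_x+\sigma_y)\big)$$

with $J_f>0$. At $\eta=0$ we have $b_f=b(s_f)$.

Thus $\Phi(H-e)$ is, up to a factor, the partition function of a ferromagnetic Ising model with fields $h_x=a-\sum_{f\ni x,\,f\ne e}b_f$. These fields are at least $h$ at $\eta=0$. They remain positive for small $\eta$, uniformly in $H$.

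Write $\langle\cdot\rangle$ for expectation in this model, and let $e=uv$. Then

$$\frac{\Phi(H)}{\Phi(H-e)}=1+s_e\big\langle(\xi_u+\eta)(\xi_v+\eta)\big\rangle.\tag{9}$$

**Comparison with trees.** Suppose the girth is at least $2L+3$. The balls of radius $L$ around $u$ and $v$ in $H-e$ then induce two disjoint trees with no edge between them.

We use the Griffiths–Kelly–Sherman inequality [11]: when all couplings and fields are nonnegative, each $\langle\prod_{x\in U}\sigma_x\rangle$ is nondecreasing in every coupling and every field. It places each of $\langle\sigma_u\rangle$, $\langle\sigma_v\rangle$ and $\langle\sigma_u\sigma_v\rangle$ between its values in two comparison models. In the first, all couplings outside the two trees are set to zero. In the second, the spins at depth $L$ are fixed to $+1$. In both, $\sigma_u$ and $\sigma_v$ are independent.

**The trees at $\eta=0$.** Let $T_f(y)=\operatorname{artanh}(\tanh J_f\tanh y)$. Summing out the subtree below an edge $f$ adds a field $y_f$ at its upper end. If the lower end $x$ has depth less than $L$, then

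$$y_f=T_f\Big(h_x+\sum_{f'}y_{f'}\Big),$$

where $f'$ runs over the edges from $x$ to its children. If $x$ has depth $L$, then $y_f\in[0,J_f]$ in either model.

The identity $\mathbb E_{\xi'}(1+s_f\xi\xi')=1$ says that $T_f(a-b_f)=b_f$. Also $h_x+\sum_{f'}b_{f'}=a-b_f$. The function $T_f$ is increasing and concave on $[0,\infty)$ with $T_f(0)=0$, so

$$\Big|\frac{T_f(y)}{T_f(y_0)}-1\Big|\le\Big|\frac y{y_0}-1\Big|\qquad(y\ge0,\ y_0>0).$$

Consequently

$$\Big|\frac{y_f}{b_f}-1\Big|\le\frac{\sum_{f'}|y_{f'}-b_{f'}|}{a-b_f}\le\Big(1-\frac ha\Big)\max_{f'}\Big|\frac{y_{f'}}{b_{f'}}-1\Big|.$$

The ratios $J_f/b_f$ are bounded because $s_f\in I$. Hence, in both comparison models, the total field at each root is $a+O((1-h/a)^L)$.

**Choice of constants.** Given $\delta>0$, choose $L$ so that at $\eta=0$ all root means in the comparison models are within $\delta$ of $\tanh a$. The trees now have bounded size, and their couplings and fields converge uniformly as $\eta\to0$. So we can choose $0<\eta\le\delta$ for which these means are within $2\delta$ of $\tanh a$.

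Then $\langle\sigma_u\rangle$ and $\langle\sigma_v\rangle$ equal $\tanh a+O(\delta)$, and $\langle\sigma_u\sigma_v\rangle=\tanh^2a+O(\delta)$. By (8), the ratio (9) is $1+O(\delta)$. Taking $\delta$ small and $g_0=2L+3$ proves the lemma. □

## 4.3 Proof of Lemma 6

Choose $t>1$ so close to 1 that the weights $t^3s_e$ are always admissible with parameters $h/2$ and $t^3I$. Let $\Phi$ refer to these larger weights, while $W$ keeps the original ones. Apply Lemma 5 with $(1+\varepsilon)^{2d}=t$.

Expanding the product gives

$$\Phi(H)=\sum_{F\subseteq H}\ \prod_{e\in F}t^3s_e\ \prod_x\mathbb E(\xi+\eta)^{d_F(x)}.$$

Here $\mathbb E(\xi+\eta)=\eta$ and $\mathbb E(\xi+\eta)^k\ge m_k(r)\ge0$, so all terms are nonnegative. Group the terms that touch $v$ according to the component containing $v$. This yields

$$\Phi(H)\ge\sum_{F\text{ connected},\ v\in V(F)}t^{3|F|}\,W(F)\,\Phi(H-V(F)).$$

Passing from $H$ to $H-V(F)$ removes at most $2d|F|$ edges. Applying Lemma 5 to each in turn gives $\Phi(H-V(F))\ge t^{-|F|}\Phi(H)$. Dividing by $\Phi(H)$ proves the inequality. Decreasing $\eta$ only decreases $W$, so we may also assume $\eta\le r(1-r)$. □

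# 5 Correctness of $Z_B$: Simple Cycles Determine the Series

We now show that below the threshold the whole series is comparable to its cycle terms.

**Theorem 7.** *Consider a graph $G$ and a BP fixed point at activity $\lambda$ in one of the following cases.*

*(a) The maximum degree is at most $d$, and $R_v\le r<R_d^*$ for all $v$.*

*(b) The maximum degree is at most 3, and $\lambda=1$.*

*There are $K,g_0,\delta>0$, depending only on $(d,\lambda,r)$ in case (a) and absolute in case (b), such that*

$$S/K\le\ln A\le KS,\qquad|\ln(Z/Z_B)|\le KS.\tag{10}$$

*If the girth is at least $g_0$, then moreover*

$$\max\Big\{|\ln A-S|,\ \Big|\ln\frac Z{Z_B}-\sum_Cw(C)\Big|\Big\}\le\sum_Ce^{-\delta|C|}\,|w(C)|,\tag{11}$$

*where $C$ runs over cycles.*

Case (a) includes every $d$-regular graph with $\lambda<\lambda_d$. By (4), it also includes every graph of maximum degree at most $d$ with $\lambda<R_d^*$.

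## 5.1 Proof of Theorem 7

In case (b), set $d=3$ and $r=1/8$. In both cases put $c_v=\max\{1,\sqrt{R_v/r}\}$ and $s_{uv}=c_uc_v$. The following lemma is proved in Appendix B.

**Lemma 8.** *The weights $s_{uv}$ are admissible, with $h$ and $I$ independent of $G$. Every edge has $R_uR_v\le1/4$. There is $\mu<1$, independent of $G$, such that the $k$-cycles through any vertex have total absolute weight at most $\mu^k$.*

Take $t,\eta,g_0$ from Lemma 6. We will increase $g_0$ as needed. Let $H$ be any subgraph of $G$ of girth at least $g_0$, with loop weights inherited from $G$. Lemma 1(ii) gives $|w(F)|\le W(F)$, so for every $v$,

$$\sum_{F\subseteq H\text{ connected loop},\ v\in V(F)}t^{2|F|}|w(F)|\le1.\tag{12}$$

Let $\omega$ denote either $w$ or $|w|$. For a family $\mathcal P$ of connected loops, let $\Xi(\mathcal P)$ be the sum of $\prod\omega(F)$ over its pairwise vertex-disjoint subfamilies. For $F\in\mathcal P$, let $\mathcal P_F$ consist of the members that share no vertex with $F$. Then

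$$\Xi(\mathcal P)=\Xi(\mathcal P\setminus\{F\})+\omega(F)\,\Xi(\mathcal P_F).\tag{13}$$

When $\mathcal P$ contains all connected loops of a subgraph $H'$, we get $\Xi_{H'}=\sum_{F\subseteq H'}\omega(F)$. In particular $\Xi_G$ is $Z/Z_B$ or $A$. The next two lemmas are proved in Sections 5.2 and 5.3.

**Lemma 9.** *Let $C$ be a cycle of length $\ell$ in $H$. The connected loops $F\ne C$ of $H$ in which $C$ is a shortest cycle satisfy*

$$\sum_F|w(F)|\le|w(C)|\big(\exp(\ell t^{-\ell/5})-1\big).$$

**Lemma 10.** *We have $\ln\Xi_H=\sum_F\omega(F)\big(1+O(|F|t^{-|F|})\big)$, where $F$ runs over the connected loops of $H$.*

**Large girth.** Assign each connected loop to one of its shortest cycles. For large $g_0$, the function $kt^{-k}$ is decreasing on $k\ge g_0$. The two lemmas then give

$$\Big|\ln\Xi_H-\sum_{C\subseteq H}\omega(C)\Big|\le\sum_{C\subseteq H}|w(C)|\,O\big(|C|t^{-|C|/5}\big)\le\sum_{C\subseteq H}t^{-|C|/6}|w(C)|.\tag{14}$$

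Taking $H=G$ proves (11).

**The upper bounds in (10).** Obtain $H$ from $G$ by deleting an edge from each cycle shorter than $g_0$. By (4), the absolute weight of each such cycle is bounded below by a constant. So only $O(S)$ edges are deleted. By (14), $|\ln\Xi_H|\le2S$. It remains to show that adding one edge $uv$ to a subgraph changes $\ln\Xi$ by $O(1)$. We use (5), which holds for every subgraph.

For $\omega=|w|$, all edge factors lie in $[0,2]$ and all loop terms are nonnegative. So $\Xi$ is multiplied by a number in $[1,2]$.

For $\omega=w$, the factor $1-\xi_u\xi_v$ vanishes if $\xi_u=\xi_v=1$, and otherwise lies in $[3/4,2]$ by Lemma 8. Reweight the law of the $\xi$'s by the factors already present. Under this law, the conditional odds of $\xi_u=1$ are at most $(8/3)^d\le3^d$. So $\Xi$ is multiplied by a number between $\frac34(1+3^d)^{-1}$ and $2$.

**The lower bound in (10).** Take $\omega=|w|$. Then $A\ge\Xi(\{\text{cycles of }G\})$. Insert the cycles in order of nonincreasing length. Let $\mathcal P$ be the family just after a cycle $C$ of length $\ell$ is inserted. By (13) and Lemma 8,

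$$\frac{\Xi(\mathcal P\setminus\{C\})}{\Xi(\mathcal P_C)}\le\prod_{C'\in\mathcal P\text{ meeting }C}(1+|w(C')|)\le\exp\Big(\frac{\ell\mu^\ell}{1-\mu}\Big)\le K_1$$

for a constant $K_1\ge1$. So the insertion multiplies $\Xi$ by at least $1+|w(C)|/K_1$. Since $|w(C)|\le1$, we get $\ln A\ge S/(2K_1)$. □

## 5.2 Proof of Lemma 9

Given $F$, partition $F\setminus C$ into *pieces*: two edges lie in the same piece if they are linked by a chain of edges meeting at vertices outside $C$. Each piece $B$ is connected and contains $\nu(B)\ge1$ vertices of $C$. We claim that, for $\ell\ge20$,

$$|B|\ge\nu(B)\,\ell/5.\tag{15}$$

Let $j=\lfloor(\ell-1)/4\rfloor\ge\ell/5$. From each vertex of $B$ on $C$, start a nonbacktracking walk in $B$. It can continue while it is outside $C$, because such vertices have degree at least 2 in $B$.

Within $j$ steps the walk cannot repeat a vertex or return to $C$. Either event would give a cycle in $F$ of length at most $j+\ell/2<\ell$. Two of these walks cannot meet, since that would give a cycle of length at most $2j+\ell/2<\ell$. So $B$ contains $\nu(B)$ disjoint paths of length $j$, which proves (15).

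By Lemma 1(i), a vertex $v$ of $C$ contributes at most $R_v$ to $|w(F)|$. We apply Lemma 1(ii) to the other vertices. Every vertex factor in $W(B)$ is at least $\eta$, and every $c_v$ is at least 1. Therefore

$$|w(F)|\le|w(C)|\prod_B\eta^{-\nu(B)}W(B)\le|w(C)|\prod_Bt^{|B|}W(B).$$

The second inequality follows from (15) once $\eta^{-5/g_0}\le t$.

Let $\mathcal B$ be the family of connected edge sets of $H$ that touch $C$ and have at least $\ell/5$ edges. Applying Lemma 6 at each vertex of $C$ gives

$$\sum_{B\in\mathcal B}t^{|B|}W(B)\le\ell\,t^{-\ell/5}.$$

A loop $F\ne C$ is determined by its pieces, which form a nonempty subset of $\mathcal B$. Summing over all such subsets proves the lemma. □

## 5.3 Proof of Lemma 10

Assume $2t^{-g_0}\le\min\{1,\ln t\}$. Let $\mathcal P$ be a family of connected loops of $H$. We show by induction on $|\mathcal P|$ that $\Xi(\mathcal P)>0$ and that, for $F\in\mathcal P$,

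$$\big|\ln\Xi(\mathcal P)-\ln\Xi(\mathcal P\setminus\{F\})\big|\le2|w(F)|\,t^{|F|}.\tag{16}$$

By (13), the ratio of these two values of $\Xi$ is $1+\omega(F)e^\Delta$, where $e^\Delta=\Xi(\mathcal P_F)/\Xi(\mathcal P\setminus\{F\})$. Let $k\ge g_0$ be the least size of a member of $\mathcal P$. Remove the members that meet $F$ one at a time. The induction hypothesis, (12) and $|V(F)|\le|F|$ give

$$|\Delta|\le\sum_{F'\in\mathcal P\text{ meeting }F}2|w(F')|\,t^{|F'|}\le2|F|\,t^{-k}\le|F|\ln t.\tag{17}$$

Hence $|\omega(F)e^\Delta|\le|w(F)|t^{|F|}\le t^{-|F|}\le1/2$. This proves positivity and (16).

Now insert all connected loops of $H$ in order of nonincreasing size. When $F$ is inserted, (17) holds with $k=|F|$. So $\ln\Xi$ changes by

$$\ln(1+\omega(F)e^\Delta)=\omega(F)\big(1+O(|F|t^{-|F|})\big).$$

Summing these changes proves the lemma. □

## 5.4 Optimality of the Base and Random Regular Graphs

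**Corollary 11.** *Let $\lambda<\lambda_d$; for example, let $\lambda=1$ and $d\in\{3,4\}$.*

*(i) Along any sequence of $d$-regular graphs with girth tending to infinity, $\ln A\sim\sum_CR^{|C|}$. If the graphs are bipartite, then also $\ln(Z/Z_B)\sim\sum_CR^{|C|}$.*

*(ii) Along any such sequence, $\sum_{\text{apples }C}\alpha^{|C|}=o(\ln A)$ for every $0<\alpha<R$. So (2) fails for every base below $R$, even with a constant factor.*

*(iii) For a uniformly random $d$-regular graph, $\mathbb E\ln A$ and $\mathbb E|\ln(Z/Z_B)|$ are bounded in $n$.*

*Proof.* Part (i) follows from (11).

For (ii), at most $|C|(d-1)^j$ apples consist of a given cycle $C$ and a path of length $j$. Since $(d-1)R<\kappa_d(R)<1$, the sum over apples is $O(\sum_C|C|\alpha^{|C|})$. This is $o(S)$ as the girth grows.

For (iii), the expected number of $k$-cycles in the configuration model is

$$\frac{(d-1)^k}{2k}\prod_{i=0}^{k-1}\frac{d(n-i)}{dn-2i-1}\le\frac{(d-1)^k}k.\tag{18}$$

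That model is simple with probability bounded away from zero [4]. So $\mathbb E\,S=O(1)$, and (10) applies. □

For $d=3$ and $\lambda=1$, part (iii) and Markov's inequality give Theorem 11 of [6] without SCCC. The signed statement on random graphs is also within reach of the methods cited in Section 1.1. The contribution here is the bound on $A$, and the fact that (10) holds for every graph in its range.

Finally, the strict inequality $\lambda<\lambda_d$ is needed. The following is proved in Appendix C.

**Proposition 12.** *At $\lambda=\lambda_d$, the ratio $(\ln A)/S$ is unbounded over $d$-regular graphs.*

# A Proof of Lemma 1

Part (i) follows from the formula for $m_k$, since $-R^3\le(-R)^k\le R^2$ for $k\ge2$.

For part (ii), we may assume $k\ge2$. Suppose first that $R\le r$. Differentiating gives

$$(1+x)^2m_k'(x)=1+(-1)^k\big(kx^{k-1}+(k-1)x^k\big).$$

This is nonnegative for $0\le x\le1/2$, because $(3k-1)2^{-k}\le1$ for odd $k\ge3$. So $m_k(R)\le m_k(r)$.

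Now suppose that $R\ge r$, and put $f_k=m_k(R)R^{-k/2}$. The identity $\xi^2=(1-R)\xi+R$ gives the recursion (cf. [19])

$$f_{k+1}=\gamma f_k+f_{k-1},\qquad f_0=1,\quad f_1=0,\qquad\gamma=R^{-1/2}-R^{1/2}\ge0.$$

So $f_k$ is nondecreasing in $\gamma$, and hence nonincreasing in $R$. This gives $m_k(R)\le(R/r)^{k/2}m_k(r)$. □

# B Proof of Lemma 8

At most $(d-1)^k$ cycles of length $k$ pass through a vertex.

In case (a), all $s_{uv}$ equal 1 and $\kappa_d(r)<1$, so the weights are admissible by (6). Also $r<1/2$, and we may take $\mu=(d-1)r<\kappa_d(r)$.

In case (b), equation (3) gives $1/5\le p_{u\to v}\le1/2$, and hence $1/8\le R_v\le1$. From $R_u=p_{u\to v}(1-p_{v\to u})/(1-p_{u\to v})$ we get

$$R_uR_v=p_{u\to v}\,p_{v\to u}\le1/4.$$

So $s_{uv}=8\sqrt{R_uR_v}$ lies in $I=[1,4]$.

Fix $v$, and let $P_u=\prod_{x\in\mathcal N(v)\setminus u}(1-p_{x\to v})\ge1/4$. Then

$$\sum_{u\in\mathcal N(v)}R_uR_v=\sum_u\frac{p_{u\to v}P_u}{1+P_u}\le\frac45\sum_up_{u\to v}P_u\le\frac25.$$

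For the last step, consider independent events with probabilities $p_{u\to v}\le1/2$. The sum $\sum_up_{u\to v}P_u$ is the probability that exactly one occurs. This is at most the probability that an odd number occur, which is $\frac12\big(1-\prod_u(1-2p_{u\to v})\big)\le\frac12$.

By Cauchy–Schwarz, $\sum_us_{uv}\le8\sqrt{6/5}<9$. The function $b$ is increasing and concave with $b(0)=0$, so

$$\sum_ub(s_{uv})\le3b(3)=a-\frac34\ln\frac{67}{64}.$$

This proves admissibility.

Finally, the sender of a message along a cycle has another neighbour. So that message satisfies $p/(1-p)\le4/5$, that is, $p\le4/9$. Hence $|w(C)|=\prod_{uv\in C}\sqrt{R_uR_v}\le(4/9)^{|C|}$, and we may take $\mu=8/9$. □

# C Proof of Proposition 12

Here $\kappa_d(R)=1$, so $\mu=(d-1)R<1$. We show that $\ln A$ is bounded away from zero, while $S$ can be arbitrarily small.

Consider the Ising model of Section 4.2 on all of $G$, with $r=R$, $s=1$ and $\eta=0$. By (6), all its fields vanish. So $\langle\sigma_v\rangle=0$, and (8) gives $\langle\xi_v\rangle=(1-R)/2$. Expanding this expectation,

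$$\frac{1-R}2\,A=\sum_{F\subseteq E}m_{d_F(v)+1}(R)\prod_{u\ne v}m_{d_F(u)}(R).$$

A nonzero term has $d_F(v)\ge1$ and no vertex of degree one other than $v$. Such an $F$ consists of a loop $F'$ and a path of some length $j\ge0$ from $v$ to $F'$. By Lemma 1(i), its term is at most $R^j|w(F')|/(1-R)$. At most $2(d-1)^j$ paths of length $j$ start at $v$. Hence

$$\frac{1-R}2\,A\le\frac{2(A-1)}{(1-R)(1-\mu)}.$$

It follows that $\ln A\ge1-1/A\ge(1-R)^2(1-\mu)/4$ on every $d$-regular graph.

For $S$ we argue as in [6, Proposition 14]. In a random $d$-regular graph, the numbers of cycles of finitely many fixed lengths $k$ converge to independent Poisson variables with means $(d-1)^k/2k$ [4]. Given $\varepsilon>0$, choose $L$ with $\sum_{k>L}\mu^k\le\varepsilon$. Let $\pi_L>0$ be the limiting probability that no cycle has length at most $L$.

Fix any $L'>L$. By independence and Markov's inequality, with limiting probability at least $\pi_L/2$ there is no such cycle and the lengths in $(L,L']$ contribute at most $\varepsilon$ to $S$. By (18), we can choose $L'$ so that longer cycles contribute more than $\varepsilon$ with probability at most $\pi_L/4$. So some $d$-regular graph has $S\le2\varepsilon$. □
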